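\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Composite Problems with a Random Operator:\\ Root-$N$ Solutions without Surjectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
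\maketitle

\begin{abstract}
We study the minimization of $h(x)+P(\E[c(x)])$, where $h$ and the extended real-valued function $P$ are semialgebraic and the random map $c$, linear or not, is known through $N$ samples. Convergence of solutions at the rate $N^{-1/2}$ is classically derived from a constraint qualification and second-order growth. We show that neither is needed. If the mean of $c$ is real analytic, or more generally smooth and definable in a polynomially bounded o-minimal structure, then one estimator converges almost surely to a global minimizer, however degenerate the problem is. It is asymptotically normal at the rate $N^{-1/2}$ for smooth samples, and has the rate $N^{-1/2+o(1)}$ for square-integrable ones. The same holds for critical points and for every solution concept expressible by a first-order formula. The boundary is sharp: a Denjoy--Carleman class admits the rate $N^{-1/2}$ if it is quasianalytic, and no rate at all otherwise. For a general convex $P$ and a linear map with nonsurjective mean, no method can even guarantee a convergent sequence. The guarantees are statistical, with constants that depend on the instance.
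\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}
Greenstein and Hallak \cite{GH} introduced the model
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^n}\ h(x)+P(\E[M]x),
\end{equation}
in which $P:\R^m\to\R\cup\{\infty\}$ may be nonconvex and discontinuous, and the matrix $\E[M]$ has to be learned from samples. They assume that $\E[M]$ is surjective, and prove that the accumulation points of a bounded Augmented Lagrangian sequence are critical. Among the directions they leave open are convergence of the whole sequence and nonlinear random maps, as in
\begin{equation}\label{eq:NP}\tag{NP}
\min_{x\in[-1,1]^n}\ h(x)+P(f(x)),\qquad f(x):=\E[c(x)].
\end{equation}
Model \eqref{eq:NP} includes expected objectives, expectation constraints, chance constraints, and sparsity or rank constraints on an expected map.

This paper asks which of these problems can be solved from samples, and how fast, when surjectivity and all similar conditions are dropped. Two examples show what goes wrong with the sample average approximation.

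First, minimize $(x-1)^2$ subject to $\E[M]x=0$, where $M$ is a standard normal scalar. The solution is $1$. The empirical constraint forces $x=0$ almost surely, for every sample size $N$.

Second, minimize the mean of $c(x)=(x-\theta)^4-\xi x$, where $|\theta|<1$ and $\xi$ is standard normal. The empirical minimizer has an error of order $N^{-1/6}$, and higher even powers make the exponent as small as we wish.

In both examples the solution satisfies a different equation that is well conditioned, namely $x-1=0$ and $f'''(x)=0$. We prove that such a system always exists, and that the data identify one in finite time. The resulting method, \emph{Sampling with Certified Deflation (SCD)}, is outlined below and specified in Section~\ref{sec:method}.

\medskip
\noindent\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{%
\textbf{SCD outline.} Fix a list of square systems of equations, each paired with a closed condition on $f$ that certifies its solution. Repeat:
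\begin{enumerate}
\item \textbf{Sampling (Definition~\ref{def:regime}):} update the estimate of $f$;
\item \textbf{Certification (Proposition~\ref{prop:cert}):} select the first condition that the estimate nearly satisfies;
\item \textbf{Deflation (Proposition~\ref{prop:regular}):} solve the empirical version of the paired system.
\end{enumerate}}}

\subsection{Literature Review}
Our question lies between composite optimization, the asymptotics of stochastic programs, and tame geometry.

\smallskip
\noindent\textbf{Nonconvex composite literature.}
Surjectivity underlies the convergence theory in \cite{LP,GH}. The work \cite{HT} dispenses with it for deterministic data. More recently, \cite{AJPT} analyzes a proximal subgradient method with growing samples under the Kurdyka--{\L}ojasiewicz condition, and \cite{ADS} studies stationarity in stochastic convex problems. These works analyze particular methods. We study what is attainable by any method.

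\smallskip
\noindent\textbf{Stochastic programming literature.}
Limit theorems at the rate $N^{-1/2}$ are given for empirical solutions in \cite{DW,Sh,KR}, and for stochastic approximation in \cite{DR,DDJ}. They rest on regularity conditions that make the solution stable under perturbations of the data; see \cite{KMS} for the role of constraint qualifications. Such conditions hold for generic perturbations of a semialgebraic problem \cite{DIL,BHP}, which does not help with a given degenerate instance. Relaxation of the empirical problem can restore optimality of accumulation points \cite{RCE}.

\smallskip
\noindent\textbf{Singular estimation literature.}
The closest results we know concern special families. Voronin \cite{Vo} estimates the value of a linear program with sampled coefficients at the rate $N^{-1/2}$ without regularity conditions, and shows that uniform consistency is impossible. Heinrich and Kahn \cite{HK} obtain the pointwise rate $N^{-1/2}$ for finite mixtures, although the minimax rate is slower. Lee and Liao \cite{LL} restore this rate in moment models by adding Jacobian equations, when the form of the degeneracy is known. In \eqref{eq:NP} the unknown is a function, and the form and order of the degeneracy are unknown as well.

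\smallskip
\noindent\textbf{Sources of the technique.}
That a singular problem is well conditioned among problems with the same singularity is an idea of Kahan \cite{Ka}, and adding derivative equations is known as deflation \cite{LVZ}. Selecting the first closed hypothesis that is not rejected comes from Cover \cite{Co} and Dembo and Peres \cite{DP}. For analytic $f$, Proposition~\ref{prop:regular} follows from theorems of Gabrielov \cite{Ga} and Wilkie \cite{Wi}, and related quasianalytic results appear in \cite{MiD}. Our proof of it adapts their arguments. To our knowledge, the closed certificates of Proposition~\ref{prop:cert} and the resulting statistical theorems are new.

\subsection{Contribution}
\begin{itemize}
\item[--] \textbf{Root-$N$ solutions without regularity.} For every tame mean, SCD decides whether a solution exists and, if so, converges to one. For smooth samples it has a Gaussian limit at the rate $N^{-1/2}$ (Theorem~\ref{thm:main}). We assume no surjectivity, constraint qualification, growth condition or uniqueness.
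\item[--] \textbf{A sharp boundary.} Among Denjoy--Carleman classes, this is possible exactly in the quasianalytic ones. In all the others, every estimator is arbitrarily slow on some instance (Theorem~\ref{thm:dichotomy}).
\item[--] \textbf{The linear model.} Surjectivity can be removed from \eqref{eq:P} for definable $h$ and $P$ (Corollary~\ref{cor:linear}). For a general convex $P$, removing it makes whole-sequence convergence impossible for every method (Theorem~\ref{thm:convex}).
\end{itemize}
SCD is a different method from that of \cite{GH}, and we make no claim about its computational cost. Its guarantees hold for every instance but are not uniform over instances, which is unavoidable (Remark~\ref{rem:uniform}).

\subsection{Notation and Basic Definitions}
We write $I=[-1,1]$ and $Q=[-2,2]^n$. The samples are maps from $Q$ to $\R^m$, so they are defined near the feasible box. The norm of $C^r=C^r(Q;\R^m)$ is $\|\cdot\|_r$, the associated distance is $\dist_r$, and \emph{smooth} means $C^\infty$. A point is \emph{critical} if zero belongs to the limiting subdifferential of the objective there, with the box included in the objective in the case of \eqref{eq:NP}.

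An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$, called \emph{definable}, that contains the semialgebraic sets and is closed under Boolean operations, products and projections, and whose subsets of $\R$ are finite unions of points and intervals \cite{vdD}. A map is definable if its graph is. The structure is \emph{polynomially bounded} if every definable function of one variable grows at most polynomially at infinity. We set $\dim\emptyset=-\infty$.

\section{Mathematical Ingredients}
\subsection{Tame means}
\begin{defin}[Tame map]
A map $f:Q\to\R^m$ is \emph{tame} if it is smooth and definable in some polynomially bounded o-minimal structure.
\end{defin}

The structure may depend on $f$, and the estimator does not know it. The main examples are as follows. Let $w=(w_k)_{k\ge0}$ be nondecreasing and log-convex with $w_0=1$. The \emph{Denjoy--Carleman class} $\mathcal C_w$ consists of the maps that, on some neighborhood of $Q$ and for some $A>0$, satisfy
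\[
\|\partial^\alpha f(x)\|\le A^{|\alpha|+1}\,|\alpha|!\,w_{|\alpha|}\qquad\text{for all }\alpha.
\]
The class is \emph{quasianalytic} if
\begin{equation}\label{eq:qa}
\sum_{k\ge1}\frac{w_{k-1}}{k\,w_k}=\infty .
\end{equation}
The choice $w_k\equiv1$ gives the real analytic maps. Rolin, Speissegger and Wilkie \cite{RSW} proved that under \eqref{eq:qa}, the restrictions to compact boxes of the maps in $\mathcal C_w$ generate a polynomially bounded o-minimal structure. These maps are therefore tame.

\begin{assumption}[blanket assumption]\label{as:1}
The samples $c^1,c^2,\dots$ are independent copies of a jointly measurable random map $c$ with $\E\|c\|_{L^2(Q)}^2<\infty$, and $f=\E[c]$ is tame.
\end{assumption}

\begin{assumption}[optional smoothness assumption]\label{as:2}
The samples are smooth, and $\E\|c\|_r^2<\infty$ for every $r$.
\end{assumption}

Only the mean has to be tame. Assumption~\ref{as:1} allows discontinuous samples, such as the indicators in a chance constraint.

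We use four standard facts about definable sets and maps. The first three are in \cite[Chapters 3, 4, 6 and 7]{vdD}. The fourth requires polynomial boundedness and is due to Miller \cite{MiC}; see also \cite{vdDM}.
\begin{itemize}
\item[(O1)] A definable set is a finite disjoint union of cells, and cells are locally closed. The projection of a finite union of cells can be partitioned into cells, each having a continuous definable section into one of the original cells.
\item[(O2)] If $X\neq\emptyset$, then $\dim(\overline X\setminus X)<\dim X$. Definable maps do not increase dimension, and finite-to-one maps preserve it. Countable definable sets are finite. Definable null sets in $\R^d$ have dimension less than $d$. A definable set containing a $d$-dimensional submanifold has dimension at least $d$.
\item[(O3)] If $Z\subset\R^k$ and $\dim Z=d\geq1$, then some linear map $\R^k\to\R^d$ with rational entries is finite-to-one on $Z$.
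\item[(O4)] For a definable $\varphi:A\times(0,1)\to[0,\infty)$ there is an integer $\kappa\ge1$ such that, for each $a\in A$, either $\varphi(a,t)=0$ for all small $t$, or $\varphi(a,t)\ge t^\kappa$ for all small $t$.
\end{itemize}
Fact (O3) is the good directions lemma, applied $k-d$ times. The good directions form a dense definable set, so they include a rational one.

\begin{lem}[{\L}ojasiewicz inequality]\label{lem:loj}
Let $u,v:X\to[0,\infty)$ be definable in a polynomially bounded o-minimal structure, with $v$ bounded. If $\inf\{u(x):v(x)\ge t\}>0$ for every $t>0$, then $v^a\le b\,u$ for some positive integers $a,b$.
\end{lem}
\begin{proof}
The infimum, truncated at $1$, is a positive, nondecreasing and definable function of $t$. By (O4) it is at least $t^a$ for small $t$. Hence it is at least $t^a/b$ on the range of $v$ when $b$ is large.
\end{proof}
In particular, the lemma applies if $X$ is compact, $u$ and $v$ are continuous, and $v$ vanishes wherever $u$ does.

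\subsection{Solution concepts}
\begin{defin}[Target]
A \emph{target} is a formula with free variables in $\R^q$, built by Boolean operations and quantifiers over $\R$ from polynomial inequalities and the relation ``$x\in I^n$ and $y=f(x)$''. For a continuous map $g$, we write $S(g)\subset\R^q$ for the set that the formula defines when $f$ is read as $g$.
\end{defin}

If $h$ and $P$ are semialgebraic, then the global minimizers, the local minimizers, the critical points and the optimal value of \eqref{eq:NP} are all targets, since their definitions are formulas of this kind. A known analytic loss can be included as a deterministic component of $c$.

From now on we fix a target, and let $\mathbb K$ be the countable field generated by its coefficients. Let $\cA_k$ be the ring of polynomials over $\mathbb K$ in $x_1,\dots,x_k$ and the symbols $\partial^\alpha f_j(x_{i_1},\dots,x_{i_n})$. It is countable and closed under differentiation. For $G\in\cA_k$, let $G[g]$ be the function on $[-2,2]^k$ obtained by substituting $g$ for $f$. A \emph{bounded formula} is built from conditions $G>0$ by Boolean operations and quantifiers over $I$. It is a \emph{bounded sentence} if it has no free variables.

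Let $\tau(u)=u/(1-u^2)$, applied coordinatewise. This is a diffeomorphism from $(-1,1)$ onto $\R$. Substitute it for every variable of the target and clear the positive denominators. The relation $y=f(x)$, with $x=\tau(u)$ and $y=\tau(v)$, becomes
\[
\exists x'\in I^n:\quad x_i'(1-u_i^2)=u_i\ \text{ for all } i,\qquad f_j(x')(1-v_j^2)=v_j\ \text{ for all } j.
\]
We obtain a bounded formula defining sets $X(g)\subset(-1,1)^q$ such that
\begin{equation}\label{eq:bounded}
S(g)=\tau(X(g))\qquad\text{for every continuous }g.
\end{equation}

\subsection{Deflation and certificates}
The first of our two geometric results says that a nonempty solution set contains a point determined by a nondegenerate square system. Its proof is given in Appendix~\ref{app:regular}.

\begin{prop}[Deflation]\label{prop:regular}
Let $f$ be tame and $X(f)\ne\emptyset$. Then there are $k\geq1$, a system $G\in(\cA_k)^k$, a rational matrix $L$, and a point $z\in I^k$ such that
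\[
G[f](z)=0,\qquad \det DG[f](z)\ne0,\qquad Lz\in X(f).
\]
\end{prop}

This leaves countably many candidate systems, and we must recognize a correct one from noisy data. The difficulty is that ``this point is a global minimizer'' is not a closed condition on $f$: a better point may be infeasible along a sequence of maps and feasible in the limit. The second result replaces any such statement by countably many closed conditions. It is proved in Section~\ref{sec:analysis}.

\begin{prop}[Closed certificates]\label{prop:cert}
Let $\sigma$ be a bounded sentence involving derivatives of order at most $r$. There is a countable family of closed subsets of $C^r$ such that
\begin{enumerate}
\item $\sigma$ holds for every map in each of these sets; and
\item every tame map for which $\sigma$ holds belongs to one of them.
\end{enumerate}
\end{prop}

\section{Sampling with Certified Deflation}\label{sec:method}
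The method uses a list that depends on the target alone.

\begin{defin}[Catalog]\label{def:catalog}
A \emph{catalog} is a sequence $(r_i,\cK_i,\cO_i,\Psi_i)_{i\ge1}$, where $\cK_i\subset\cO_i\subset C^{r_i}$, the set $\cK_i$ is closed, and $\cO_i$ is open. Each $\Psi_i$ is either a $C^2$ map from $\cO_i$ to $\R^q$ or the constant answer \textsf{empty}. Two conditions are required.
\begin{enumerate}
\item \textbf{Soundness:} for $g\in\cK_i$, we have $\Psi_i(g)\in S(g)$ in the first case and $S(g)=\emptyset$ in the second.
\item \textbf{Coverage:} every tame map belongs to some $\cK_i$.
\end{enumerate}
\end{defin}
Theorem~\ref{thm:catalog} shows that a catalog always exists.

\begin{defin}[Sampling regime]\label{def:regime}
Let $\bar f_N=N^{-1}\sum_{l\le N}c^l$. When working under Assumption~\ref{as:2}, set $\hat f_N=\bar f_N$. Otherwise, let $\hat f_N$ be the $L^2(Q)$ projection of $\bar f_N$ onto the polynomials of degree at most $D$, where $D$ is the least degree for which $\|\hat f_N-\bar f_N\|_{L^2}\le N^{-1/2}\log(N+1)$.
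\end{defin}

\noindent\fbox{\parbox{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}{%
\textbf{Algorithm 1: SCD.} \textbf{Input:} a catalog. For $N=1,2,\dots$:
\begin{enumerate}
\item draw one sample $c^N$ and form $\hat f_N$;
\item let $i_N$ be the least $i\le N$ with $\hat f_N\in\cO_i$ and $\dist_{r_i}(\hat f_N,\cK_i)\le N^{-1/4}$;
\item return $\hat x_N=\Psi_{i_N}(\hat f_N)$, or $\hat x_N=0$ if there is no such index.
\end{enumerate}}}
\medskip

The output need not solve the empirical problem, and need not even be feasible for it. The first example of the introduction shows that this freedom is necessary.

\section{The Sampling Mechanism}
The order $r_i$ that an instance requires is unknown, so we need estimates in all the norms $\|\cdot\|_r$ at once. The proof of the next lemma is standard and appears in Appendix~\ref{app:sampling}.

\begin{lem}\label{lem:sampling}
Under Assumption~\ref{as:1}, almost surely
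\[
\|\hat f_N-f\|_r=O(N^{-1/2+\eta})\qquad\text{for all $r$ and all }\eta>0.
\]
If Assumption~\ref{as:2} also holds, then for every $r$,
\[
\|\hat f_N-f\|_r=o(N^{-1/2}\log N)\ \text{ almost surely},\qquad
\E\|\hat f_N-f\|_r^2\le \frac{C_{r}\,\E\|c\|_{r+n}^2}{N},
\]
where $C_r$ does not depend on the law of $c$.
\end{lem}

\section{Implementation and Analysis}\label{sec:analysis}
\begin{thm}\label{thm:catalog}
Every target has a catalog.
\end{thm}

We first prove Proposition~\ref{prop:cert}. The idea is to record, by distance functions, the set defined at each quantifier. The relations between these sets then become {\L}ojasiewicz inequalities, which survive passage to the limit.

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Put $\sigma$ in prenex form with variables $x_1,\dots,x_K$. Let $X_k(g)\subset I^k$ be the set defined by deleting the first $k$ quantifiers. Thus $\sigma$ holds for $g$ if and only if $X_0(g)$ is the one-point space $I^0$. By downward induction on $k$, this is the case whenever there are sets $Y_k\subset I^k$ with $Y_0=I^0$ and
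\begin{align}
Y_K&\subset X_K(g),\label{eq:a}\\
Y_{k-1}\times I&\subset Y_k&&\text{if the $k$th quantifier is universal},\label{eq:b}\\
Y_{k-1}&\subset\pi(Y_k)&&\text{if the $k$th quantifier is existential}.\label{eq:c}
\end{align}
Here $\pi$ forgets the last coordinate. We use sets of the form
\begin{equation}\label{eq:Y}
Y_k=\bigcup_{i=1}^{\ell_k}\{u_{k,i}=0,\ v_{k,i}>0\},
\end{equation}
where all $u_{k,i},v_{k,i}:I^k\to[0,1]$ are $1$-Lipschitz, $\ell_0=1$, $u_{0,1}=0$ and $v_{0,1}=1$.

Let $f$ be a tame map for which $\sigma$ holds. The proof has four milestones: (1) choosing the functions in \eqref{eq:Y} for $f$; (2) certifying \eqref{eq:a} and \eqref{eq:b}; (3) certifying \eqref{eq:c}; and (4) letting the functions vary.

\smallskip
\noindent\textbf{Milestone 1.}
Use (O1), for $k=K,\dots,0$, to partition $X_k(f)$ into cells $C_{k,i}$. When the $k$th quantifier is existential, arrange that each $C_{k-1,i}$ has a continuous definable section into a cell $C_{k,j(k,i)}$. For $C=C_{k,i}$, put
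\[
u_{k,i}=\min\{1,\dist(\cdot,\overline C)\},\qquad
v_{k,i}=\min\{1,\dist(\cdot,\overline C\setminus C)\}.
\]
Since $C$ is locally closed, $\overline C\setminus C$ is closed, and so $C=\{u_{k,i}=0,\ v_{k,i}>0\}$. Hence $Y_k=X_k(f)$, and \eqref{eq:a}--\eqref{eq:c} hold with $g=f$.

\smallskip
\noindent\textbf{Milestone 2.}
Consider one of the inclusions \eqref{eq:a} and \eqref{eq:b}. Membership in either side depends only on which of finitely many nonnegative continuous functions $\omega_1,\dots,\omega_s$ vanish. These are the relevant functions from \eqref{eq:Y} and, for \eqref{eq:a}, the positive parts of the terms $G[g]$ in $\sigma$.

Call $J\subset\{1,\dots,s\}$ \emph{forbidden} if a point at which exactly the $\omega_j$ with $j\in J$ vanish would violate the inclusion. This notion depends only on $\sigma$ and the numbers $\ell_k$. For the functions of Milestone 1, no forbidden pattern occurs. Thus $\prod_{j\notin J}\omega_j$ vanishes wherever $\sum_{j\in J}\omega_j$ does, and Lemma~\ref{lem:loj} gives integers $a,b$ with
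\begin{equation}\label{eq:cert1}
\Big(\prod_{j\notin J}\omega_j\Big)^{a}\le b\sum_{j\in J}\omega_j\qquad\text{on the whole cube}.
\end{equation}
Conversely, for arbitrary nonnegative functions, \eqref{eq:cert1} excludes the pattern $J$. These inequalities, taken over all forbidden $J$, therefore imply the inclusion.

\smallskip
\noindent\textbf{Milestone 3.}
Suppose the $k$th quantifier is existential. Let $u,v$ be the functions of $C=C_{k-1,i}$, let $u',v'$ be those of $C_{k,j(k,i)}$, and let $x\mapsto(x,s(x))$ be the section. The function $v'(x,s(x))$ is positive and continuous on $C$. For $t>0$, the set $C\cap\{v\ge t\}=\overline C\cap\{v\ge t\}$ is compact. By Lemma~\ref{lem:loj}, $v(x)^a\le b\,v'(x,s(x))$ on $C$ for some integers $a,b$. Define
\[
\Gamma(x)=\min_{y\in I}\Big\{u'(x,y)+\big(v(x)^a-b\,v'(x,y)\big)_+\Big\}.
\]
This continuous function vanishes on $C$, hence on $\overline C=\{u=0\}$. A second application of Lemma~\ref{lem:loj} gives integers $a',b'$ with
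\begin{equation}\label{eq:cert2}
\Gamma^{a'}\le b'u\qquad\text{on }I^{k-1}.
\end{equation}
Conversely, let arbitrary nonnegative continuous $u,v,u',v'$ satisfy \eqref{eq:cert2}, and let $u(x)=0<v(x)$. Then $\Gamma(x)=0$, so some $y$ has $u'(x,y)=0$ and $v'(x,y)\ge v(x)^a/b>0$. The inequalities \eqref{eq:cert2}, taken over all $i$, therefore imply \eqref{eq:c}.

\smallskip
\noindent\textbf{Milestone 4.}
A \emph{type} is a choice of the numbers $\ell_k$, the indices $j(k,i)$, and the integers in all the inequalities \eqref{eq:cert1} and \eqref{eq:cert2}. There are countably many types. For each type, let $\cK$ be the set of all $g\in C^r$ for which some functions as in \eqref{eq:Y} satisfy these inequalities. We require no definability of $g$ or of the functions.

The converse statements above show that $\sigma$ holds on $\cK$. The direct statements show that each tame $f$ satisfying $\sigma$ belongs to $\cK$ for some type. Finally, let $g_l\in\cK$ converge to $g$ in $C^r$. By the Arzel\`a--Ascoli theorem, the associated Lipschitz functions converge uniformly along a subsequence. Both \eqref{eq:cert1} and \eqref{eq:cert2} pass to uniform limits, so $g\in\cK$.
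\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:catalog}]
Apply Proposition~\ref{prop:cert} to the sentence ``$X(g)=\emptyset$''. Each resulting closed set gives an entry with $\cO=C^r$ and the answer \textsf{empty}.

Next, consider the countably many triples $(G,L,B)$, where $G\in(\cA_k)^k$, $L$ is a rational $q\times k$ matrix, and $B\subset(-2,2)^k$ is a closed rational box. Take $r\geq2$ exceeding by at least two the order of every derivative of $f$ in $G$. Then $(g,z)\mapsto G[g](z)$ is of class $C^2$ on $C^r\times(-2,2)^k$.

Let $\cO$ be the set of $g\in C^r$ for which $G[g]$ has exactly one zero $z(g)$ in $B$, this zero is interior and nondegenerate, and $Lz(g)\in(-1,1)^q$. By the implicit function theorem and compactness of $B$, the set $\cO$ is open and
\[
\Psi(g)=\tau(Lz(g))
\]
is $C^2$ on it. Apply Proposition~\ref{prop:cert} to the bounded sentence
\[
\exists z\in I^k\cap B\ \ \exists u\in I^q:\qquad G[g](z)=0,\quad u=Lz,\quad u\in X(g).
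\]
For each resulting closed set $\cK$ and each integer $l\geq1$, form an entry from $\cO$, $\Psi$ and the closed set
\[
\cK\cap\{g:\dist_r(g,C^r\setminus\cO)\ge1/l\}.
\]
On this set the witness $z$ must be $z(g)$, so $\Psi(g)\in S(g)$ by \eqref{eq:bounded}. This proves soundness.

Let $f$ be tame. If $S(f)=\emptyset$, an entry of the first kind covers it. Otherwise, take $G,L,z$ from Proposition~\ref{prop:regular}, and a rational box $B$ with $z$ in its interior and no other zero of $G[f]$. Then $f\in\cO$ and $f$ satisfies the sentence, so an entry of the second kind covers it.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix a target and a catalog, and let $\{\hat x_N\}$ be generated by Algorithm 1. The following hold for every law satisfying Assumption~\ref{as:1}.
\begin{enumerate}
\item If $S(f)=\emptyset$, then almost surely $\hat x_N=\textsf{\upshape empty}$ for all large $N$.
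\item If $S(f)\neq\emptyset$, there is a nonrandom $x^*\in S(f)$ such that, almost surely,
\[
\|\hat x_N-x^*\|=O(N^{-1/2+\eta})\qquad\text{for every }\eta>0.
\]
\item If, in addition, Assumption~\ref{as:2} holds, there are i.i.d.\ centered vectors $\zeta_l$ with finite covariance $\Sigma$ such that, almost surely,
\begin{equation}\label{eq:linear}
\hat x_N-x^*=\frac1N\sum_{l=1}^N\zeta_l+O\Big(\frac{\log^2N}{N}\Big).
\end{equation}
In particular, $\sqrt N(\hat x_N-x^*)$ converges in distribution to a centered Gaussian vector with covariance $\Sigma$. The matrix $\Sigma$, which may be singular, has a strongly consistent estimator.
\end{enumerate}
\end{thm}

\begin{proof}
By coverage, there is a least index $i^*$ with $f\in\cK_{i^*}$. Each of the finitely many sets $\cK_i$ with $i<i^*$ is closed, and hence at positive distance from $f$. By Lemma~\ref{lem:sampling}, almost surely these indices fail the test of Algorithm 1 for all large $N$. The same lemma gives $\hat f_N\in\cO_{i^*}$ and $\|\hat f_N-f\|_{r_{i^*}}\le N^{-1/4}$ for all large $N$. Thus $i_N=i^*$ eventually, and the first claim follows from soundness.

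Suppose that $S(f)\ne\emptyset$, and write $\Psi=\Psi_{i^*}$ and $r=r_{i^*}$. By soundness, $x^*=\Psi(f)$ belongs to $S(f)$. For all large $N$, Taylor's formula gives
\[
\hat x_N-x^*=D\Psi(f)[\hat f_N-f]+O(\|\hat f_N-f\|_r^2).
\]
Lemma~\ref{lem:sampling} now yields the second claim. Under Assumption~\ref{as:2} it also yields \eqref{eq:linear}, with $\zeta_l=D\Psi(f)[c^l-f]$, and the central limit theorem applies.

Finally, let $\hat\zeta_l=D\Psi_{i_N}(\hat f_N)[c^l-\hat f_N]$. Continuity of $D\Psi$ and the strong law for $\|c^l\|_r^2$ give $N^{-1}\sum_{l\le N}\|\hat\zeta_l-\zeta_l\|^2\to0$. Hence $N^{-1}\sum_{l\le N}\hat\zeta_l\hat\zeta_l^T\to\Sigma$ almost surely.
\end{proof}

\begin{remark}[On optimality and uniformity]\label{rem:uniform}
The model contains the estimation of a mean, so the exponent $1/2$ cannot be improved. No estimator is uniformly consistent. Indeed, in the first example of the introduction let $M$ be Bernoulli with mean $0$ or $N^{-2}$. The solutions are $1$ and $0$, whereas the laws of $N$ samples are within $1/N$ in total variation.
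\end{remark}

Local uniformity nevertheless holds on a dense open part of every complete submodel. The submodel may consist entirely of degenerate problems, and the method does not have to know it.

\begin{cor}\label{cor:uniform}
Consider laws indexed by a complete metric space $\Theta$ that satisfy Assumptions~\ref{as:1} and~\ref{as:2} and have $S(f_\theta)\ne\emptyset$. Suppose that, for every $r$, the map $\theta\mapsto f_\theta$ is continuous in $C^r$ and $\sup_\theta\E_\theta\|c\|_r^2<\infty$. Then every point of some dense open subset of $\Theta$ has a neighborhood $U$ with
\[
\lim_{R\to\infty}\limsup_{N\to\infty}\ \sup_{\theta\in U}\Prob_\theta\big(\|\hat x_N-x^*_\theta\|>R/\sqrt N\big)=0 ,
\]
where the answer \textsf{\upshape empty} counts as an infinite error.
\end{cor}
\begin{proof}
The closed sets $\Theta_i=\{\theta:i^*(\theta)\le i\}$ cover $\Theta$. Given a nonempty open $V$, Baire's theorem gives a least $i$ for which $\Theta_i\cap V$ has nonempty interior. Removing $\Theta_{i-1}$ from this interior leaves a nonempty open set on which $i^*=i$.

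Let $U$ be a small neighborhood of one of its points, and let $r=\max_{j\le i}r_j$. For $\theta\in U$, the distances from $f_\theta$ to $\cK_1,\dots,\cK_{i-1}$ are bounded below. Moreover, $\Psi_i$ is Lipschitz on a ball around $f_\theta$, with radius and constant independent of $\theta$. For large $N$, the event $\|\hat f_N-f_\theta\|_r\le R/\sqrt N$ therefore implies $i_N=i$ and $\|\hat x_N-x_\theta^*\|\le CR/\sqrt N$. By Lemma~\ref{lem:sampling} and Chebyshev's inequality, this event has probability $1-O(R^{-2})$, uniformly in $\theta$.
\end{proof}

\subsection{SCD for Problems with a Linear Operator}
For semialgebraic $h$ and $P$, model \eqref{eq:P} is the case of a constant map $c\equiv M$. Since the unknown is then finite-dimensional, a simpler construction of the catalog is available, and it allows more general data.

\begin{cor}\label{cor:linear}
Let $h$ and $P$ be definable in an o-minimal structure. Let $S(A)$ be the set of global minimizers, or of critical points, of $h(x)+P(Ax)$ over $\R^n$. There is an estimator for which all the conclusions of Theorem~\ref{thm:main} hold, with $S(\E[M])$ in place of $S(f)$, for every random matrix with $\E\|M\|^2<\infty$.
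\end{cor}
\begin{proof}
By definable choice and $C^2$ cell decomposition \cite{vdD}, the space of matrices is a finite union of $C^2$ submanifolds, on each of which $S$ is empty or has a $C^2$ selection. Each submanifold is a countable union of compact sets that lie in single charts. Near such a set, the selection extends to a $C^2$ map on an open set of matrices. This is a catalog in the space of matrices, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Necessity of the Assumptions}
In this section an estimator is any measurable, possibly randomized, function of the samples.

\subsection{Quasianalyticity of the Mean}
\begin{thm}[Dichotomy]\label{thm:dichotomy}
Let $\mathcal C_w$ be a Denjoy--Carleman class.
\begin{enumerate}
\item If \eqref{eq:qa} holds, then every target has an estimator with the properties in Theorem~\ref{thm:main}, including the rate $N^{-1/2}$, for all laws satisfying Assumption~\ref{as:2} with $f\in\mathcal C_w$.
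\item If \eqref{eq:qa} fails, take $n=m=1$, $h=0$ and $P(y)=y$ in \eqref{eq:NP}. For every sequence of estimators $\hat x_N$ and every positive sequence $\rho_N\to0$, there is a law whose samples satisfy $|c^{(k)}|\le k!\,w_k$ on $\R$ for all $k$, for which the minimizer $x^*$ is unique and
\[
\liminf_{N\to\infty}\Prob\big(|\hat x_N-x^*|\le\rho_N\big)=0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
The first part follows from Theorem~\ref{thm:main} and \cite{RSW}.

For the second, we recall the classical construction of cutoffs. The numbers $d_j=w_{j-1}/(jw_j)$ are summable. Put $d_j'=\min\{d_j,\epsilon\}$. Then $d'_j=d_j$ for large $j$, and $\sum_jd_j'\to0$ as $\epsilon\to0$. Convolving the indicator of an interval with all the uniform densities on $[-d_j',d_j']$ gives a smooth function $b$ with
\[
|b^{(k)}|\le(d_1'\cdots d_k')^{-1}\le C\,k!\,w_k .
\]
Hence, if a closed interval $J'$ lies in the interior of an interval $J$, there is a function $b:\R\to[0,1]$ equal to $1$ on $J'$ and supported in $J$, and there is $a>0$, such that $|ab^{(k)}|\le k!\,w_k$ for all $k$.

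We construct nested intervals $J_l$, cutoffs $a_lb_l$, sample sizes $N_l$ and probabilities $p_l$. Let $\mu_l$ be the law under which $c=-a_jb_j$ with probability $p_j$ for $j\le l$, and $c=0$ otherwise. Start from $J_0=I$ and $N_0=0$.

At step $l$, choose $l$ disjoint nondegenerate closed intervals in the interior of $J_{l-1}$, each at most half as long as $J_{l-1}$. Choose $N_l>N_{l-1}$ so that their closed $\rho_{N_l}$-neighborhoods are disjoint. Under $\mu_{l-1}$, one of these neighborhoods contains $\hat x_{N_l}$ with probability at most $1/l$. Let $J_l$ be the corresponding interval, let $a_lb_l$ be a cutoff for the pair $J_l\subset J_{l-1}$, and set $p_l=2^{-l}/N_l$.

Let $\mu$ be the law that uses all the indices $j$. Its mean is $f=-\sum_jp_ja_jb_j$, which is minimized exactly where all $b_j$ equal $1$. This is the single point $x^*$ of $\bigcap_lJ_l$. The laws of $N_l$ samples under $\mu$ and $\mu_{l-1}$ differ in total variation by at most $N_l\sum_{j\ge l}p_j\le2^{1-l}$. Since $x^*\in J_l$,
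\[
\Prob_\mu\big(|\hat x_{N_l}-x^*|\le\rho_{N_l}\big)\le 1/l+2^{1-l}\to0 .\qedhere
\]
\end{proof}

\subsection{Definability of the Outer Function}
Convexity is no substitute for definability in Corollary~\ref{cor:linear}, even if we ask only for convergence.

\begin{thm}\label{thm:convex}
There are a linear function $h$ on $\R^3$, the indicator $P$ of a compact convex subset of $\R^5$, and a family of finitely supported laws of $M$ for which \eqref{eq:P} is feasible, with the following property. For any sample sizes $N_t$, no sequence of estimators $\hat x_t$ using $N_t$ samples converges in distribution, under every law of the family, to a limit supported on the critical points of \eqref{eq:P}.
\end{thm}
\begin{proof}
Choose distinct $\theta_k\in[0,1]$ such that the terms with even indices and the terms with odd indices are both dense. The set
\[
K=\{(\theta,\theta^2,u,0):\theta\in[0,1],\ |u|\le1\}\cup\{(\theta_k,\theta_k^2,(-1)^k,1/k):k\ge1\}
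\]
is compact. Let $P$ be the indicator of $\{1\}\times\conv K$, and let $h(s,u,v)=-v$. For independent Bernoulli variables $\xi,\xi'$ with mean $\theta\in[0,1]$, put
\[
M(s,u,v)=(s,\ \xi s,\ \xi\xi's,\ u,\ v).
\]
A point is feasible if and only if $s=1$ and $(\theta,\theta^2,u,v)\in\conv K$. By strict convexity of the square, such a convex combination can only use points of $K$ with first coordinate $\theta$. For $\theta=\theta_k$, the unique minimizer is therefore $(1,(-1)^k,1/k)$. By convexity it is also the unique critical point.

Suppose that estimators as in the statement exist. Let $\gamma_t(\theta)$ be the expectation of the second coordinate of $\hat x_t$, truncated to $[-1,1]$. Each $\gamma_t$ is a polynomial in $\theta$, and $\gamma_t$ converges pointwise to a function $\gamma$ with $\gamma(\theta_k)=(-1)^k$. Thus $\gamma$ is nowhere continuous. This contradicts Baire's theorem that a pointwise limit of continuous functions on $[0,1]$ has a point of continuity.
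\end{proof}

\section{Conclusion}
For tame data, neither surjectivity nor second-order growth is needed to solve a composite problem from samples at the parametric rate. What is needed is that the mean cannot hide a bump function, and among Denjoy--Carleman classes this requirement is exact. Three questions remain. One is to make the selection step efficient for structured $P$, for instance within an Augmented Lagrangian scheme. Another is to choose the deflated system so as to reduce $\Sigma$. A third is to estimate the entire solution set of \eqref{eq:NP} in Hausdorff distance at the rate $N^{-1/2}$.

\appendix
\section{Mathematical Ingredients Proofs}\label{app:regular}
We prove Proposition~\ref{prop:regular}. Throughout, $f$ is a fixed tame map, and we identify $G\in\cA_k$ with $G[f]$. A subset of $(-2,2)^k$ is \emph{elementary} if it is a Boolean combination of sets $\{G>0\}$. A \emph{regular manifold} is an elementary, relatively open subset of a set
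\begin{equation}\label{eq:N}
\cN=\{G_1=\dots=G_e=0,\ \delta\ne0\},
\end{equation}
where $G_i\in\cA_k$ and $\delta$ is an $e\times e$ minor of their Jacobian. For $e=0$ we take $\delta=1$.

\begin{lem}\label{lem:strat}
Every elementary set is a finite union of regular manifolds.
\end{lem}
\begin{proof}
We show by downward induction on $e$ that $X\cap\cN$ is such a union for every elementary $X$ and every $\cN$ as in \eqref{eq:N}. The case $e=0$ is the lemma. If $e=k$, then $\cN$ is discrete and there is nothing to prove.

Let $e<k$. Using sums of squares, write $X$ as a finite union of sets $\{H=0,H_1>0,\dots,H_s>0\}$. The strict inequalities define open sets, so we may assume that $X=\{H=0\}$.

For each column $i$ not used by $\delta$, let $D_iF$ be the minor of the Jacobian of $(G_1,\dots,G_e,F)$ on the columns of $\delta$ and the column $i$. The operators $D_i$ map $\cA_k$ to itself, and they form a frame of tangent vector fields on $\cN$. Let $\kappa$ be given by (O4) for
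\[
\varphi(a,t)=\sup\{|H(x)|:x\in\cN,\ \|x-a\|\le t\},\qquad a\in\cN.
\]
Let $\cN_0$ be the elementary set of $a\in\cN$ at which $D^\beta H(a)=0$ for all words $\beta$ of length at most $\kappa$. At such a point, $\varphi(a,t)=O(t^{\kappa+1})$ by Taylor's formula, so $H$ vanishes on $\cN$ near $a$. Hence $\cN_0$ is open in $\cN$, and is a regular manifold.

At any other point of $X\cap\cN$, consider a shortest word giving a nonzero derivative. It shows that the point lies in one of the finitely many sets
\[
\{G_1=\dots=G_e=D^\beta H=0,\ D_iD^\beta H\ne0\},\qquad|\beta|<\kappa .
\]
These have the form \eqref{eq:N} with $e+1$ equations. The induction hypothesis applies to their intersections with $X\cap\cN$.
\end{proof}

The next argument is Gabrielov's \cite{Ga}.

\begin{lem}\label{lem:closure}
The closure of an elementary subset of $I^k$ is elementary.
\end{lem}
\begin{proof}
It suffices to treat $X=\{x\in I^k:G(x)=0,\ H(x)>0\}$, where $G\in\cA_k$ and $H$ is the minimum of finitely many $H_j\in\cA_k$. For $a\in I^k$, let $B(a,t)=\{x\in I^k:\|x-a\|\le t\}$. Let $\kappa$ and then $\nu$ be given by (O4) for
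\begin{align*}
\varphi(a,t)&=\max\big(\{0\}\cup\{H(x):x\in B(a,t),\ G(x)=0\}\big),\\
\psi(a,t)&=\min\big(\{1\}\cup\{|G(x)|:x\in B(a,t),\ H(x)\ge t^\kappa/4\}\big).
\end{align*}
If $a\in\overline X$, then $\varphi(a,t)>0$ for all $t$, so $\varphi(a,t)\ge t^\kappa$ for small $t$. If $a\notin\overline X$, then $\psi(a,t)>0$ for small $t$ by compactness, so $\psi(a,t)\ge t^\nu$ for small $t$.

Define $G_a$ and $H_a$ by replacing $G$ and each $H_j$ with its Taylor polynomial at $a$ of degree $\max\{\kappa,\nu\}$. On $B(a,t)$ the errors are $o(t^{\max\{\kappa,\nu\}})$. The two bounds above show that $a\in\overline X$ if and only if
\[
\text{for all small $t>0$ there is $x\in B(a,t)$ with }H_a(x)\ge t^\kappa/2\text{ and }|G_a(x)|\le t^\nu/2 .
\]
By the Tarski--Seidenberg theorem, this is a Boolean combination of rational polynomial inequalities in $a$ and the Taylor coefficients. These coefficients are values at $a$ of elements of $\cA_k$.
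\end{proof}

Let $\cE$ be the family of sets $L(W)$, where $W$ is an elementary subset of some cube $I^k$ and $L$ is a rational matrix. It contains the elementary subsets of these cubes. It is closed under finite unions, products, rational linear images, and intersection with semialgebraic sets defined over $\mathbb Q$. It is also closed under $(Z,Z')\mapsto Z\cap\Lambda^{-1}(Z')$ for rational matrices $\Lambda$, as one sees by imposing $\Lambda Lz=L'z'$ on $W\times W'$. By Lemma~\ref{lem:closure} and compactness, it is closed under taking closures.

\begin{lem}\label{lem:cover}
Let $Z\in\cE$ be compact with $\dim Z\le d$, where $d\geq1$, and let $\Lambda$ be a rational linear map into $\R^d$. There is a compact $\Delta\in\cE$ in $\R^d$, with $\dim\Delta<d$, such that $\Lambda:Z\setminus\Lambda^{-1}(\Delta)\to\R^d$ is a local homeomorphism.
\end{lem}
\begin{proof}
Write $Z=L(W)$, and write $W$ as a finite union of regular manifolds $\cM_j$. The set $\cM_j^\circ$ on which $\Lambda L|_{\cM_j}$ is a submersion is open in $\cM_j$. It is also elementary, being defined by Jacobian minors. Let $\Delta_1$ be the closure of $\bigcup_j\Lambda L(\cM_j\setminus\cM_j^\circ)$. By Sard's theorem and (O2), $\dim\Delta_1<d$.

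Put $Z^\circ=\bigcup_jL(\cM_j^\circ)$. Then $Z\setminus\Lambda^{-1}(\Delta_1)\subset Z^\circ$, and $\Lambda|_Z$ is open at every point of $Z^\circ$. On $\cM_j^\circ$ the rank of $L$ is at least $d$, and it is at most $d$ because $\dim Z\le d$. By the constant rank theorem, $Z^\circ$ is a countable union of sets on which $\Lambda$ is injective. The fibers of $\Lambda|_{Z^\circ}$ are thus countable, hence finite. Therefore
\[
E=\{(a,a')\in Z^\circ\times Z^\circ:a\ne a',\ \Lambda a=\Lambda a'\}\in\cE
\]
has dimension at most $d$. Since $E$ misses the diagonal, (O2) shows that the compact set $\Delta_2=\{\Lambda a:(a,a)\in\overline E\}\in\cE$ has dimension less than $d$. With $\Delta=\Delta_1\cup\Delta_2$, the map $\Lambda$ is open and locally injective on $Z\setminus\Lambda^{-1}(\Delta)$.
\end{proof}

\begin{lem}\label{lem:constant}
Let $X\subset I^k$ be defined by a bounded formula, and let $Z\in\cE$ be a nonempty compact subset of $I^k$. There is a compact $Z'\in\cE$, with $Z'\subset Z$ and $\dim Z'<\dim Z$, such that membership in $X$ is locally constant on $Z\setminus Z'$.
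\end{lem}
\begin{proof}
We use induction on the formula, in prenex form. If $X$ is elementary, take $Z'=\overline{Z\cap X}\cap\overline{Z\setminus X}$. Each point of $Z'$ lies in the closure of one of these two sets without belonging to it, so (O2) gives $\dim Z'<\dim Z$. The claim is unchanged under complements. It remains to pass from $X\subset I^{k+1}$ to its projection $\pi(X)$.

Let $d=\dim Z$. If $d=0$, take $Z'=\emptyset$. Otherwise, apply the induction hypothesis to $Z\times I$, and add $Z\times\{-1,1\}$ to the resulting set. This gives a compact $Z_1\in\cE$ of dimension $d$ such that membership in $X$ is locally constant on $(Z\times I)\setminus Z_1$. Apply the hypothesis to $Z_1$ to obtain $Z_2$, with $\dim Z_2<d$.

By (O3), choose a rational $\Lambda:\R^k\to\R^d$ that is finite-to-one on $Z$. Let $\Delta$ be the union of the sets given by Lemma~\ref{lem:cover} for $(Z,\Lambda)$ and for $(Z_1,\Lambda\pi)$. Then
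\[
Z'=(Z\cap\Lambda^{-1}(\Delta))\cup\pi(Z_2)
\]
is a compact member of $\cE$ of dimension less than $d$.

Over $Z\setminus Z'$, the map $\pi:Z_1\to Z$ is a proper local homeomorphism. Each point of $Z\setminus Z'$ therefore has a neighborhood $U\subset Z\setminus Z'$, homeomorphic to a ball, over which $Z_1$ consists of the graphs of continuous functions $-1=s_0<\dots<s_l=1$. Each graph is connected and avoids $Z_2$. Each band between consecutive graphs is connected and avoids $Z_1$. Thus each graph and each band is contained in $X$ or disjoint from it. All of them project onto $U$, so $U$ is contained in $\pi(X)$ or disjoint from it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Among the compact sets in $\cE$ that lie in $I^q$ and meet $X(f)$, choose $Z$ of least dimension. The set $Z'$ of Lemma~\ref{lem:constant} then misses $X(f)$. Hence a small rational box $B$ around a point of $Z\cap X(f)$ satisfies $\emptyset\ne Z\cap B\subset X(f)$.

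Write $Z\cap B=L(W)$ with $W\subset I^k$ elementary. By Lemma~\ref{lem:strat}, $W$ contains a nonempty regular manifold, with equations $G_1,\dots,G_e$ and minor $\delta$. Locally, this manifold is a graph over an open set in the $k-e$ coordinates not used by $\delta$. It therefore contains a point $z$ at which these coordinates are rational. Append the $k-e$ equations $x_i-z_i=0$ for these coordinates. The resulting square system vanishes at $z$, has Jacobian determinant $\pm\delta(z)\ne0$ there, and $Lz\in X(f)$.
\end{proof}

\section{Sampling Mechanism Proofs}\label{app:sampling}
\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $\mathcal H$ be a separable Hilbert space with $V=\E\|c\|_{\mathcal H}^2<\infty$. Then $\E\|\bar f_N-f\|_{\mathcal H}^2\le V/N$, and Doob's inequality gives
\[
\Prob\Big(\max_{N\le2^j}N\|\bar f_N-f\|_{\mathcal H}>2^{j/2}j^{3/4}\Big)\le Vj^{-3/2}.
\]
By the Borel--Cantelli lemma, almost surely
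\begin{equation}\label{eq:hilbert}
\|\bar f_N-f\|_{\mathcal H}=o(N^{-1/2}\log N).
\end{equation}
Under Assumption~\ref{as:2}, take for $\mathcal H$ the Sobolev space of order $r+n$ on $Q$. It contains $C^{r+n}$ and embeds continuously in $C^r$, which proves all the claims in that case.

Otherwise, take $\mathcal H=L^2(Q)$ and put $\epsilon_N=N^{-1/2}\log(N+1)$. Fix $r$ and $\eta'>0$, and let $D=\lceil N^{\eta'}\rceil$. A smooth map is approximated in $C^r$ by polynomials of degree $D$ faster than any power of $1/D$. For large $N$ there is thus a polynomial $p_N$ of degree at most $D$ with $\|f-p_N\|_r\le1/N$.

By \eqref{eq:hilbert}, eventually $\|\bar f_N-p_N\|_{L^2}\le\epsilon_N$. Then $\hat f_N$ has degree at most $D$, and $\|\hat f_N-p_N\|_{L^2}\le2\epsilon_N$. The Markov and Nikolskii inequalities give $\|p\|_r\le CD^{2r+n}\|p\|_{L^2}$ for polynomials of degree at most $D$. Consequently,
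\[
\|\hat f_N-f\|_r=O\big(N^{\eta'(2r+n)}\epsilon_N\big).
\]
Since $\eta'$ is arbitrary, the lemma follows.
\end{proof}

\end{document}
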